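# A trade-off between rounds and independence tests in learning sparse causal graphs with latent variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many conditional independence tests are needed to learn the partial ancestral graph (PAG) of a system with $p$ observed variables, when the tests are submitted to an oracle in $r$ batches, or rounds. For graphs of bounded degree without latent variables, one round of polynomially many tests suffices. We show that for maximal ancestral graphs of degree four, every algorithm needs $2^{\Omega(p/r)}$ tests in the worst case. This holds even for randomized algorithms that only decide whether one edge in the output of the RFCI algorithm is real. We also give an algorithm that allows latent and selection variables and uses $p^{O(1)}2^{O(p/r)}$ tests, provided that the adjacency sets after the first step of RFCI have bounded size. If this bound is at least five, learning the PAG with polynomially many tests therefore takes $\Theta(p/\log p)$ rounds in the worst case. Under a degree bound alone, our upper bound has an extra factor $\log r$ in the exponent. Degree four is the threshold: with polynomially many tests, one round suffices for degree two, and exactly two rounds are needed for degree three.

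## 1. Introduction

We ask whether the tests of a constraint-based algorithm can be planned in advance, or whether some tests must wait for the results of others. Section 1.1 treats systems without latent variables, where the answer is simple. Section 1.2 explains how the question arises from the difference between the FCI and RFCI algorithms, and Section 1.3 describes our results.

### 1.1. Batches of tests without latent variables

Suppose that $p$ variables are faithful to a directed acyclic graph (DAG) of maximum degree $\Delta$. Two nonadjacent vertices are separated by the parents of one of them. The Markov equivalence class can therefore be found by submitting, all at once, the $O(p^{\Delta+2})$ tests that condition on at most $\Delta$ variables.

The PC algorithm [12] usually saves most of these tests. Its order-independent version [5] works in batches, one for each size of the conditioning set, and parallel implementations rely on this [14]. The number of batches does not grow with $p$.

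### 1.2. The extra edges of RFCI

With latent and selection variables, the observed independencies are described by a maximal ancestral graph (MAG) [9], and its equivalence class by a PAG. A separating set may now have to be large, and to contain vertices far from the pair that it separates.

The FCI algorithm [12, 15] first runs the adjacency search of PC. It then fixes a list of further conditioning sets for each remaining edge, namely the subsets of the Possible-D-SEP sets. These lists can be exponentially long. Colombo, Maathuis, Kalisch and Richardson [6] proposed several ways to shorten them. They also introduced RFCI, which omits this search and may keep edges that are not in the MAG. Anytime FCI [11] makes a similar compromise.

Claassen, Mooij and Heskes [4] later showed that the exact PAG can be found with $O(p^{2(\Delta+2)})$ tests. Their algorithm FCI+ builds new conditioning sets from separating sets found earlier, and they point out that it may have to remove one extra edge before it can remove another. The ICD algorithm [10] also refines its graph iteratively.

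Thus FCI is exact and plans its tests early, RFCI is fast but not exact, and FCI+ is exact and polynomial but proceeds sequentially. Can an algorithm be exact and polynomial while planning its tests in a few batches? In particular, could a better replacement for the Possible-D-SEP lists achieve this?

### 1.3. New contributions

We show that the answer is no in the worst case, and we quantify the trade-off. All results assume faithfulness and a conditional independence oracle. The degree bounds are fixed and known, and $p$ grows.

In Section 3 we construct exponentially many MAGs of degree $\Delta\ge4$ on which RFCI has the same output. On these graphs, an algorithm with $r$ rounds needs $2^{\Omega(p/r)}$ tests to decide whether one specified edge is present. It needs as many to orient one specified edge, even if it is given the true skeleton.

In Section 4 we give an algorithm for MAGs with latent and selection variables. It uses $p^{O(1)}2^{O(p/r)}$ tests when the sparsity assumption (A3) of [6] holds with a constant bound. This matches the lower bound up to a polynomial factor and the constant in the exponent. If only the degree of the MAG is bounded, it uses $p^{O(1)}(2r)^{O(p/r)}$ tests. Section 5 settles the degrees below four.

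Earlier lower bounds, such as those in [1, 7], concern the total number of tests. Choo and Shiragur [3] studied rounds of interventions in causally sufficient systems. We are not aware of an earlier lower bound on the number of rounds needed to learn a PAG. Our lower bound uses a familiar scheme from parallel search, in which each round uncovers one block of a hidden object [2, 8]. The new ingredient is a sparse causal model that behaves in this way. Our algorithm builds on FCI+.

All proofs are in the Appendix.

## 2. Preliminaries

Section 2.1 fixes terminology and recalls standard facts. Section 2.2 discusses separating sets and sparsity, and Section 2.3 defines the algorithms under study.

### 2.1. Graphical definitions

Let $\mathcal M$ be an ancestral graph on $p$ vertices, with edges of the types $\to$, $\leftrightarrow$ and $-$. Vertices joined by $\leftrightarrow$ are *spouses*. We write $\operatorname{bd}(V)$ for the set of $W$ with $W\to V$ or $W-V$.

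A vertex $W$ is *anterior* to $V$ if $W=V$, or if there is a path from $W$ to $V$ whose edges are undirected or are directed toward $V$. We write $\operatorname{ant}(\cdot)$ for the set of vertices anterior to at least one argument. A set $\mathbf A$ is *anterior* if $\operatorname{ant}(\mathbf A)=\mathbf A$.

A *walk* is like a path but may repeat vertices. An interior occurrence of a vertex is a *collider* if both of its edges have an arrowhead there, and a *noncollider* otherwise. A *collider path* has no noncolliders, so a single edge is an example. We write $\mathcal M_{\mathbf A}$ for the induced subgraph on $\mathbf A$. The *augmented graph* $\mathcal M_{\mathbf A}^a$ is the undirected graph that joins the ends of every collider path in $\mathcal M_{\mathbf A}$. "Separated" means $m$-separated unless we refer to an undirected graph.

We use the following facts.

**(F1)** If an edge between $U$ and $W$ has an arrowhead at $W$, then $W\notin\operatorname{ant}(U)$, and $W$ lies on no undirected edge ([9], Section 3).

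**(F2)** Let $\mathbf A=\operatorname{ant}(\{U,V\}\cup\mathbf Z)$, where $U,V\notin\mathbf Z$. The following are equivalent:

- (i) $\mathbf Z$ does not separate $U$ and $V$;
- (ii) some walk between $U$ and $V$ has all noncolliders outside $\mathbf Z$ and all colliders in $\mathbf Z$;
- (iii) some walk between $U$ and $V$ has all noncolliders outside $\mathbf Z$ and all colliders in $\mathbf A$;
- (iv) some path between $U$ and $V$ in $\mathcal M_{\mathbf A}^a$ avoids $\mathbf Z$.

Moreover, every walk as in (iii) stays in $\mathbf A$. The equivalence of (i) and (iv) is Theorem 3.18 of [9]. One obtains (ii) from (i) by inserting a return trip from each collider to its nearest descendant in $\mathbf Z$. One obtains (iv) from (iii) by listing the noncolliders.

**(F3)** The graph is *maximal*, meaning that every nonadjacent pair can be separated, if and only if no nonadjacent pair is joined by an *inducing path*. This is a collider path whose interior vertices are each an ancestor of one of its ends ([9], Theorem 4.2).

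**(F4)** From the skeleton of a MAG and any one separating set for each nonadjacent pair, the orientation rules of FCI compute the maximally informative PAG without further tests [15].

### 2.2. Separating sets and sparsity

A separating set is *irreducible* if it stops separating when any one vertex is deleted. The next lemma is essentially known; see [13] for part (a) in DAGs, and [4] and Theorem 3.4 of [6] for part (b).

**Lemma 2.1.** *Let $U$ and $V$ be nonadjacent in a MAG.*

*(a) Every irreducible separating set for $U$ and $V$ lies in $\operatorname{ant}(U,V)$.*

*(b) If neither $\operatorname{bd}(U)$ nor $\operatorname{bd}(V)$ separates them, then neither is anterior to the other, and each has a spouse that is a proper ancestor of the other.*

The *order* of a test is the size of its conditioning set. Step 1 of RFCI starts from the complete graph. For $\ell=0,1,\ldots$, it tests each remaining edge given the subsets of size $\ell$ of the current adjacency set of either endpoint. When it finds a separating set, it stores the set and deletes the edge.

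**Definition 2.1.** Let $\Delta\le q$. A MAG is *$(\Delta,q)$-sparse* if its maximum degree is at most $\Delta$ and, for some ordering of the variables, the oracle version of Step 1 leaves a graph of maximum degree at most $q$.

The second condition is assumption (A3) of [6] with a constant bound.

**Lemma 2.2.** *If Step 1 leaves a graph of maximum degree at most $q$, then all sets that it stores have size at most $q$.*

### 2.3. Algorithms that work in rounds

**Definition 2.2.** An *$r$-round algorithm* submits at most $r$ lists of tests. A test $(U,V,\mathbf Z)$ is answered by whether $\mathbf Z$ separates $U$ and $V$ in the unknown MAG. Each list may depend on internal randomness and on the answers to earlier lists. The algorithm *uses $N$ tests* if the total length of its lists never exceeds $N$ on the class of graphs considered.

Neither the order of the tests nor the computation between rounds is restricted. Every MAG arises from a DAG with latent and selection variables and has a faithful distribution [9]. Hence every MAG is a legitimate input.

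## 3. A lower bound for constraint-based algorithms

We describe the graphs in Section 3.1 and state the lower bound in Section 3.2.

### 3.1. A class of graphs that RFCI cannot tell apart

The building block is a pair of vertices, each confounded with an ancestor of the other, as in Example 2 of [6]. We stack such pairs and give each pair some common neighbors whose role is hidden.

**Definition 3.1.** Let $\Delta\ge4$ and $m\ge1$. A *switch graph* has *core* vertices $A_i,B_i,P_i,Q_i,X_i,Y_i$ at each level $i=1,\ldots,m+1$, with edges
$$X_i\leftrightarrow A_i\to Q_i\to Y_i,\qquad Y_i\leftrightarrow B_i\to P_i\to X_i .$$
For $i\le m$, successive levels are joined by
$$A_i\leftrightarrow A_{i+1},\qquad B_i\leftrightarrow B_{i+1},\qquad X_i\to P_{i+1},\qquad Y_i\to Q_{i+1}.$$
Each level $i\le m$ has $\Delta-3$ further vertices, called *switches*. Level $m+1$ has one switch $C^*$. A switch $C$ at level $i$ is in one of two states:
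$$\text{on: } X_i\leftarrow C\to Y_i,\qquad\qquad \text{off: } X_i\leftrightarrow C\leftrightarrow Y_i .$$
The states at levels $1,\ldots,m$ are arbitrary. There is one more vertex $D$, and the graph has one of three types:

- (T1) $C^*$ is off and $C^*\to D$;
- (T2) $C^*$ is on and $D\to C^*$;
- (T3) as (T1), with the additional edge $X_{m+1}\leftrightarrow Y_{m+1}$.

A switch graph has $(\Delta+3)m+8$ vertices and requires no selection variables. Types (T1) and (T3) differ in one adjacency. All graphs of types (T1) and (T2) have the same skeleton. In type (T1), the v-structure at $C^*$ makes $C^*\to D$ an edge of the PAG, whereas in type (T2), $C^*$ is not a cause of $D$. The PAG therefore determines the type.

**Lemma 3.1.** *Every switch graph is a $(\Delta,\Delta+1)$-sparse MAG. For every ordering of the variables, RFCI performs only tests of order at most $\Delta$ on it.*

**Example 1.** Let $\Delta=4$, so that level $i$ has a single switch $C_i$. The pair $X_1,Y_1$ is separated by $\{A_1,B_1,C_1\}$ if $C_1$ is on, and by $\{A_1,B_1\}$ if it is off. Now consider the path
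$$\langle X_2,A_2,A_1,X_1,C_1,Y_1,B_1,B_2,Y_2\rangle .$$
Its interior core vertices are colliders and are ancestors of $X_2$ or $Y_2$. By (F2), a set that treats $C_1$ wrongly cannot separate $X_2$ and $Y_2$. Testing this pair given such a set says nothing about $C_2$.

The same happens for every pair of vertices. We say that a level $j\le m$ *leaks* for $\mathbf Z$ if at least one of the following holds:

- $\mathbf Z$ contains a switch of level $j$ that is off;
- $\mathbf Z$ omits a switch of level $j$ that is on;
- $\mathbf Z$ contains neither $A_j$ nor $Q_j$.

**Lemma 3.2 (Masking).** *Consider two switch graphs with the same $\Delta$ and $m$, of any types, whose switches agree at levels $1,\ldots,j$. If level $j$ leaks for $\mathbf Z$, then every test with conditioning set $\mathbf Z$ has the same answer in both graphs.*

### 3.2. The lower bound

**Theorem 3.1.** *Let $\Delta\ge4$, $k\ge0$, $r\ge1$ and $m\ge k+r$. Consider the switch graphs in which all switches of the first $k$ levels are off.*

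*(i) Each test of order less than $k$ has the same answer in all these graphs.*

*(ii) Fix two of the three types. Suppose that an $r$-round algorithm uses $N$ tests and, on each of these graphs of the two types, finds the type with probability at least $2/3$. Then*
$$N\ \ge\ \tfrac13\,2^{(\Delta-3)\lfloor (m-k)/r\rfloor}.$$

For $k=\Delta+1$, Lemma 3.1 shows that RFCI has the same output on all these graphs. This output contains an edge between $X_{m+1}$ and $Y_{m+1}$. Part (ii) bounds the cost of deciding whether this edge is real. It also bounds the cost of orienting the edge between $C^*$ and $D$ when the skeleton is known.

**Remark 3.1.** Take $r=1$ and $k=\lfloor m/2\rfloor$. Consider an exact variant of FCI that computes its lists of conditioning sets from tests of order less than $k$. The lists must have total length $2^{\Omega(p)}$, whether or not they consist of the subsets of some Possible-D-SEP set.

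**Remark 3.2.** The proof uses only the conditioning set of each test. The bound therefore remains valid if one query returns all conditional independencies given $\mathbf Z$.

## 4. Learning the PAG in a given number of rounds

Section 4.1 introduces an algorithm with a tuning parameter $t$, the number of vertices that it is guaranteed to settle per stage. Section 4.2 compares its cost with the lower bound.

### 4.1. The batched algorithm

The algorithm stores one irreducible separating set for each deleted edge. The *closure* of a set $\mathbf S$ is the smallest superset of $\mathbf S$ that contains the stored set of each of its pairs, whenever one has been stored. This is the hierarchy of [4].

Lemma 7 of [4] uses a closure to separate one pair, once all other nonadjacent pairs among its ancestors have been separated. We need a version in which many pairs are still open.

**Lemma 4.1 (Closure rule).** *Let $\mathbf A$ be an anterior set in a MAG $\mathcal M$, and let $\mathbf F\subseteq\mathbf T\subseteq\mathbf A$. Assume that (a1) $\mathbf T$ contains every vertex within distance three of $\mathbf F$ in the skeleton of $\mathcal M_{\mathbf A}$, and (a2) every nonadjacent pair in $\mathbf T\setminus\mathbf F$ is separated by a subset of $\mathbf T$. Then every nonadjacent pair in $\mathbf T$ is separated by a subset of $\mathbf T$.*

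To settle $t$ new vertices, it is thus enough to guess $O(t)$ vertices around them. A wrong guess could still produce a separating set that contains nonanterior vertices, and storing it would spoil later closures. We therefore shrink each candidate by the two sweeps of Tian, Paz and Pearl [13], carried out with tests, and store it only after checking that it is irreducible.

**Algorithm 4.1 (The batched algorithm).**

**Require:** a degree bound $\Delta\ge3$, and integers $k\ge\Delta$ and $t\ge1$. Put $s=\min\{\Delta^3t,p\}$.

1. In one round, perform all tests of order at most $k$. Store a smallest separating set for each pair that is separated. Let $\mathcal H$ be the undirected graph of the remaining pairs.
2. Repeat the following stage $\lceil p/t\rceil$ times. Treat in parallel every edge $\{U,V\}$ of $\mathcal H$ and every set $\mathbf S\supseteq\{U,V\}$ of size at most $s$ that is connected in $\mathcal H$. Let $\mathbf Z$ be the closure of $\mathbf S$ with $U$ and $V$ removed.
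   - (a) In one round, find the set $\mathbf Z_1$ of those $W\in\mathbf Z$ that are dependent on $U$ given $(\mathbf Z\setminus\{W\})\cup\{V\}$.
   - (b) In one round, find the set $\mathbf Z_2$ of those $W\in\mathbf Z_1$ that are dependent on $V$ given $(\mathbf Z_1\setminus\{W\})\cup\{U\}$.
   - (c) In one round, test whether $\mathbf Z_2$ is an irreducible separating set for $U$ and $V$. If this holds for some $\mathbf S$, store one such $\mathbf Z_2$ and delete the edge.
3. Apply the orientation rules of FCI to $\mathcal H$ and the stored sets, and return the result.

**Theorem 4.1.** *On every MAG of maximum degree at most $\Delta$, Algorithm 4.1 returns the maximally informative PAG. It takes at most $1+3\lceil p/t\rceil$ rounds and performs at most*
$$p^{k+2}+2p^4\bigl(e\min\{d,\ p/s\}\bigr)^{s}$$
*tests, where $d$ is the maximum degree of $\mathcal H$ after the first round.*

### 4.2. The trade-off between rounds and tests

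**Theorem 4.2.** *Fix $\Delta\ge4$ and $q\ge\Delta+1$. Let $N(p,r)$ be the least number of tests with which an $r$-round algorithm learns the maximally informative PAG of every $(\Delta,q)$-sparse MAG on $p$ vertices. There are constants $c,C>0$, depending only on $\Delta$ and $q$, such that for all large $p$ and all $1\le r\le p$,*
$$c\,2^{cp/r}\ \le\ N(p,r)\ \le\ p^{C}\,2^{Cp/r}.$$
*For the class of all MAGs of maximum degree at most $\Delta$, the same lower bound holds, and $p^C(2r)^{Cp/r}$ is an upper bound. The upper bounds are attained by deterministic algorithms. The lower bound also holds if an error probability of $1/3$ is allowed.*

Taking logarithms shows that, for these $\Delta$ and $q$, learning $(\Delta,q)$-sparse graphs with polynomially many tests takes $\Theta(p/\log p)$ rounds. Without the bound $q$, the order of this number lies between $p/\log p$ and $p$. In particular, no reorganization of FCI+ that remains exact and polynomial can run in $o(p/\log p)$ rounds.

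## 5. Graphs of degree at most three

Switch graphs have degree at least four. The next theorem shows that this is necessary. It makes no assumption on the graph left by Step 1.

**Theorem 5.1.** *Consider learning the maximally informative PAG of a MAG of maximum degree at most $\Delta$.*

*(i) For $\Delta\le2$, one round of polynomially many tests suffices.*

*(ii) For $\Delta=3$, two rounds of polynomially many tests suffice.*

*(iii) For $\Delta=3$, every one-round algorithm that succeeds on each graph with probability at least $2/3$ needs $2^{\Omega(p)}$ tests.*

The reason for (ii) is that the relevant collider paths cannot branch in degree three. Separating sets can still be large, but the first round leaves only polynomially many candidates.

## 6. Discussion

On graphs that are sparse in the sense used for RFCI, an algorithm cannot in general be exact, use polynomially many tests and finish in few rounds. FCI, RFCI and FCI+ each give up one of these properties, and our results show that one has to be given up.

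The difficulty lies in finding the PAG, since a proposed PAG can be checked in one round. One submits the tests that FCI+ would perform if the proposal were true. If all answers are as predicted, then FCI+ would follow the same run on the true graph.

Our bounds concern the worst case. The simulations in [6] suggest that extra edges are rare in small random sparse graphs. The lower bound does not apply to methods that use more of the data than the outcomes of independence tests. Algorithm 4.1 may condition on many variables, and we make no finite-sample claim for it.

Two questions remain open. We have not determined how the constant in the exponent depends on $\Delta$ and $q$. We also do not know whether the factor $\log r$ can be removed from the exponent when only the degree of the MAG is bounded.

## Appendix: Proofs

### A.1. Proofs for Section 2

**Proof of Lemma 2.1.** (a) Let $\mathbf Z$ be irreducible and let $W\in\mathbf Z$. Some path between $U$ and $V$ is $m$-connecting given $\mathbf Z\setminus\{W\}$. It is blocked by $\mathbf Z$, so $W$ is a noncollider on it. Leave $W$ along an edge with a tail at $W$, and follow the path to the first collider or endpoint. By (F1), each edge of this stretch is undirected or directed away from $W$.

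Hence either $W\in\operatorname{ant}(U,V)$, or $W$ is anterior to another element of $\mathbf Z$ by a route that contains a directed edge. By (F1), repeating the second alternative cannot return to an earlier vertex. It must therefore end in the first alternative.

(b) Put $\mathbf A=\operatorname{ant}(U,V)$. If $U$ has no child or spouse in $\mathbf A$, then its neighbors in $\mathcal M_{\mathbf A}^a$ are $\operatorname{bd}(U)$, and this set separates the pair by (F2). So $U$ has a child or spouse $W\in\mathbf A$, and likewise $V$ has one.

If $U\in\operatorname{ant}(V)$, then $\mathbf A=\operatorname{ant}(V)$, and the child or spouse of $V$ contradicts (F1). Thus $U\notin\operatorname{ant}(V)$. By (F1), $W\notin\operatorname{ant}(U)$, so $W\in\operatorname{ant}(V)$, and $W$ cannot be a child of $U$. It is therefore a spouse. It differs from $V$ and has an arrowhead, so it is a proper ancestor of $V$. The same argument applies with $U$ and $V$ exchanged. ∎

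**Proof of Lemma 2.2.** Adjacency sets only shrink during Step 1. All proper subsets of a stored set were therefore tested earlier, and stored sets are irreducible.

Suppose that some stored set has size greater than $q$. Among the pairs with such a set, choose $U,V$ with $|\operatorname{ant}(U,V)|$ minimal. Let $\mathbf Z$ be their stored set, taken from the adjacency set of $U$, say.

Some $W\in\mathbf Z$ is not adjacent to $U$ at the end of Step 1. The edge between $U$ and $W$ was deleted by a test of order at least $|\mathbf Z|>q$. By Lemma 2.1(a), $W\in\operatorname{ant}(U,V)$. Minimality now gives $\operatorname{ant}(U,W)=\operatorname{ant}(U,V)$.

Edges of the MAG are never deleted. So $\operatorname{bd}(U)$ and $\operatorname{bd}(V)$ have size at most $q$ and were tested without success. By Lemma 2.1(b), $V$ has a spouse and $V\notin\operatorname{ant}(U)$. Hence $V$ is a proper ancestor of $W$. Then $W\in\operatorname{ant}(V)$ contradicts (F1), and $W\in\operatorname{ant}(U)$ contradicts $V\notin\operatorname{ant}(U)$. ∎

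### A.2. Proofs for Section 3

**Proof of Lemma 3.1.** There is no directed cycle. The vertices $A_i$, $B_i$ and the off switches have no parents. The proper descendants of $A_i$ are the $Q_l,Y_l$ with $l\ge i$, and those of $B_i$ are the $P_l,X_l$ with $l\ge i$. An off switch has no proper descendant other than possibly $D$. The vertices $X_{m+1}$ and $Y_{m+1}$ have no children. Thus no vertex is an ancestor of one of its spouses, and the graph is ancestral. For $i\le m$, the vertices $X_i,Y_i$ have degree $\Delta$. All other degrees are at most four.

Suppose that an inducing path joins two nonadjacent vertices. By (F1) it has at least two interior vertices, and successive interior vertices are spouses. The vertex $D$ is not an end, because $C^*$ would be a noncollider next to it. Hence no off switch is interior. An on switch is never a collider on a path, and the childless vertices $X_{m+1},Y_{m+1}$ are not interior either.

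By symmetry we may assume that the interior consists of vertices $A_i$ and $X_i$, and it then contains some $A_i$. Each end is a parent or spouse of an interior vertex. So each end is some $A_l$, $X_l$ or $P_l$, or a switch. None of these is a proper descendant of $A_i$, a contradiction. The graph is maximal by (F3).

If the hypothesis of Lemma 2.1(b) holds for a pair, then both vertices have a spouse and a parent, so they are among the $X_i$ and $Y_i$. The list of descendants above shows that the pair is $\{X_i,Y_i\}$ for some $i$. After the tests of order $\Delta$, only such pairs can remain as extra edges. All adjacency sets then have size at most $\Delta+1$, and Step 1 stops. The later steps of RFCI condition only on subsets of stored sets. ∎

**Proof of Lemma 3.2.** Call the graphs $\mathcal M$ and $\mathcal M'$. Let $\pi$ be a path between $U$ and $V$ that is $m$-connecting given $\mathbf Z$ in $\mathcal M$. By symmetry, it suffices to find a walk in $\mathcal M'$ as in (F2)(iii).

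The switches and $D$ have no core ancestors. Hence $\operatorname{ant}(\{U,V\}\cup\mathbf Z)$ contains the same core vertices in both graphs. These include all core vertices of $\pi$.

Call a subpath of $\pi$ *exceptional* if it is the edge $X_{m+1}\leftrightarrow Y_{m+1}$, or if it consists of $X_i$, a switch and $Y_i$, where $i>j$. We first check the rest of $\pi$. An edge between a switch and a core vertex always has an arrowhead at the core vertex. The vertex $D$ can only be an end of $\pi$, and if $C^*$ is interior and next to $D$, it is a noncollider in both graphs. A switch at a level up to $j$ has the same state in both graphs, and if it is a collider on $\pi$, it lies in $\mathbf Z$. So, apart from its exceptional subpaths, $\pi$ satisfies (F2)(iii) in $\mathcal M'$.

An exceptional subpath joins $X_i$ and $Y_i$, with $i>j$, and has arrowheads at both. If level $j$ leaks because of a switch $C$, replace the subpath by
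$$\langle X_i,A_i,A_{i-1},\ldots,A_j,X_j,C,Y_j,B_j,\ldots,B_{i-1},B_i,Y_i\rangle .$$
Here $C$ is either a collider in $\mathbf Z$ or a noncollider outside $\mathbf Z$. If instead $A_j,Q_j\notin\mathbf Z$, replace it by
$$\langle X_i,A_i,A_{i-1},\ldots,A_j,Q_j,Y_j,B_j,\ldots,B_{i-1},B_i,Y_i\rangle ,$$
on which $A_j$ and $Q_j$ are noncolliders.

In both cases, every other interior vertex is a collider and an ancestor of $X_i$ or $Y_i$. It therefore lies in $\operatorname{ant}(\{U,V\}\cup\mathbf Z)$. The replacement has arrowheads at $X_i$ and $Y_i$, so these two vertices keep their status. Replacing all exceptional subpaths gives the required walk. ∎

**Proof of Theorem 3.1.** (i) A set of size less than $k$ misses $\{A_j,Q_j\}$ for some $j\le k$. Apply Lemma 3.2.

(ii) Put $b=\lfloor(m-k)/r\rfloor$. Divide the levels $k+1,\ldots,k+rb$ into $r$ consecutive blocks of $b$ levels. Choose the switch states in these blocks independently and uniformly, and let all other switches below level $m+1$ be off. Independently, choose one of the two types uniformly. Call the result the true graph. By averaging, we may fix the random bits of the algorithm so that it succeeds with probability at least $2/3$ on this random input.

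Consider a simulated run in which round $h$ is answered from an auxiliary graph of type (T1). This graph has the true states in blocks $1,\ldots,h$, and all its other switches are off. Stop the simulation if it would exceed $N$ tests or $r$ rounds. The simulated run does not depend on the true type, and its tests in round $h$ depend only on blocks $1,\ldots,h-1$.

Call a test in round $h$ a *hit* if, among the switches of block $h$, its conditioning set contains exactly those that are on. Given the earlier blocks, each test is a hit with probability $2^{-(\Delta-3)b}$. The probability $\eta$ of at least one hit thus satisfies $\eta\le N2^{-(\Delta-3)b}$.

If there is no hit, then for every test in round $h$, some level of block $h$ leaks. By Lemma 3.2, every simulated answer is the true answer. The real run then equals the simulated run. The event that there is no hit is independent of the type, so on this event the output is correct with probability $1/2$. Hence $2/3\le(1-\eta)/2+\eta$, which gives $\eta\ge1/3$. ∎

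### A.3. Proofs for Section 4

**Proof of Lemma 4.1.** Call a walk between distinct $U,V\in\mathbf T$ a *chain* if its noncolliders lie outside $\mathbf T$ and its colliders lie in $\mathbf T\cap\operatorname{ant}(U,V)$. By (F2), a chain stays in $\operatorname{ant}(U,V)$, and no subset of $\mathbf T$ separates its ends.

Conversely, suppose that no subset of $\mathbf T$ separates $U$ and $V$. Apply (F2)(ii) with $\mathbf Z=(\mathbf T\cap\operatorname{ant}(U,V))\setminus\{U,V\}$, and shorten the walk until $U$ and $V$ occur only at its ends. The result stays in $\operatorname{ant}(U,V)$, so it is a chain.

Suppose that the lemma fails. Among all chains with nonadjacent ends, take one with the fewest colliders. Let its ends be $U,V$, and let its colliders be $W_1,\ldots,W_n$ in order. By minimality, neither end occurs in the interior. By (a2), we may assume that $U\in\mathbf F$.

The second vertex of the chain lies in $\mathbf T$ by (a1), and it is not $V$. It is therefore the collider $W_1$. In particular $n\ge1$, and (F1) gives $W_1\notin\operatorname{ant}(U)$.

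Cut the sequence $W_1,\ldots,W_n,V$ into as few consecutive groups as possible, subject to two conditions. Each group has a member, its *top*, to which all its members are anterior. The top of the last group is $V$. Singletons show that such a partition exists. Let the tops be $R_1,\ldots,R_l,V$.

*Case $l\ge1$.* Since $W_1\in\operatorname{ant}(R_1)$, we have $R_1\notin\operatorname{ant}(U)$. No $R_i$ is anterior to the top of a neighboring group, as the two groups could otherwise be merged. Hence successive members of $U,R_1,\ldots,R_l,V$ are distinct.

The part of the chain between two successive members is itself a chain, because each of its colliders is anterior to one of the two. It has fewer than $n$ colliders, so its ends are adjacent. The resulting edges have arrowheads at the $R_i$, since a tail would make $R_i$ anterior to the other endpoint. We obtain a walk from $U$ to $V$ whose interior consists of colliders in $\operatorname{ant}(U,V)$. By (F2), no set separates $U$ and $V$. This contradicts maximality.

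*Case $l=0$.* All $W_i$ are anterior to $V$. The part from $W_1$ to $V$ is then a chain with $n-1$ colliders, so $W_1$ is adjacent to $V$. Thus $V$ is at distance two from $U$ in $\mathcal M_{\mathbf A}$. By (a1), the vertex preceding $V$ on the chain lies in $\mathbf T$, so it is the collider $W_n$. The edge between $V$ and $W_n$ has an arrowhead at $W_n\in\operatorname{ant}(V)$. This contradicts (F1). ∎

**Proof of Theorem 4.1.** Every stored set is an irreducible separating set. Hence $\mathcal H$ always contains the true skeleton. By Lemma 2.1(a), the closure of a subset of an anterior set stays in that anterior set.

Let $\mathbf O_0$ be the set of vertices without arrowheads. List the other vertices so that parents precede children. Let $\mathbf O_j$ consist of $\mathbf O_0$ and the first $jt$ of them, or all of them if there are fewer. Each $\mathbf O_j$ is anterior. We show by induction that after stage $j$, every nonadjacent pair in $\mathbf O_j$ has a stored set. For $j=0$, this follows from Lemma 2.1(b) and $k\ge\Delta$.

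Let $U,V\in\mathbf O_j$ be nonadjacent in the MAG but adjacent in $\mathcal H$ at the start of stage $j$. Put $\mathbf A=\operatorname{ant}(U,V)$ and $\mathbf F=\mathbf A\setminus\mathbf O_{j-1}$, so that $|\mathbf F|\le t$. Let $\mathbf S$ consist of $U$, $V$ and all vertices within distance three of $\mathbf F$ in $\mathcal M_{\mathbf A}$. Since $\Delta\ge3$,
$$|\mathbf S|\le 2+t\{1+\Delta+\Delta(\Delta-1)+\Delta(\Delta-1)^2\}\le\Delta^3t .$$
Each vertex of $\mathbf F$ is anterior to $U$ or $V$. The corresponding path stays in $\mathbf F$, because $\mathbf O_{j-1}$ is anterior. So $\mathbf S$ is connected in $\mathcal H$, and the stage considers it.

The closure $\mathbf T$ of $\mathbf S$ lies in $\mathbf A$ and satisfies (a1). It satisfies (a2) by the induction hypothesis. By Lemma 4.1, a subset of $\mathbf Z=\mathbf T\setminus\{U,V\}$ separates $U$ and $V$. By (F2), $\mathbf Z$ separates them in $\Gamma=\mathcal M_{\mathbf A}^a$.

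Every test in (a)–(c) for this $\mathbf S$ involves both $U$ and $V$ and only vertices of $\mathbf A$. Its answer is therefore given by separation in $\Gamma$. So $\mathbf Z_1$ is the set of neighbors of the component of $U$ in $\Gamma-\mathbf Z$, and it separates the pair. Likewise, $\mathbf Z_2$ is the set of neighbors of the component of $V$ in $\Gamma-\mathbf Z_1$, and it separates the pair. Each vertex of $\mathbf Z_2$ has a neighbor in both components, and both components avoid $\mathbf Z_2$. Hence $\mathbf Z_2$ is irreducible, and a set is stored for $U,V$. This completes the induction, and (F4) gives correctness.

The number of rounds is clear, and the first round has at most $p^{k+2}$ tests. There are at most $p$ stages and $p^2/2$ edges, and each edge and set $\mathbf S$ require at most $3p$ tests. There are at most $(ep/s)^s$ sets of size at most $s$.

A connected set of size at most $s$ that contains $U$ can also be encoded by a breadth-first search from $U$. For each neighbor examined, record whether it is newly added. After padding with zeros, this gives a binary string of length $sd$ with at most $s$ ones. There are at most $(ed)^s$ such strings. ∎

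**Proof of Theorem 4.2.** For the lower bound, take $m=\lfloor(p-8)/(\Delta+3)\rfloor$ and $k=0$, and add isolated vertices to the switch graphs. If $r\le m$, then Lemma 3.1 and Theorem 3.1 give $N(p,r)\ge\frac13 2^{m/(2r)}$. If $r>m$, then $p/r$ is bounded, and the claim holds for small $c$ because at least one test is needed.

For the upper bounds with $r\le3$, perform all of the at most $p^22^p$ tests in one round. For $r\ge4$, run Algorithm 4.1 with
$$t=\bigl\lceil p/\lfloor(r-1)/3\rfloor\bigr\rceil .$$
It takes at most $r$ rounds, and $p/r\le t\le 7p/r$. Hence $s\le7\Delta^3p/r$ and $p/s\le r$.

On $(\Delta,q)$-sparse graphs, take $k=q$. By Lemma 2.2, $\mathcal H$ is then a subgraph of the graph left by Step 1 of RFCI, so $d\le q$. On general graphs of degree at most $\Delta$, take $k=\Delta$ and use $p/s\le r$. Both bounds now follow from Theorem 4.1. ∎

### A.4. Proof of Theorem 5.1

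(i) Two nonadjacent vertices $U,V$ are joined by at most two paths. By (F3), each such path that stays in $\operatorname{ant}(U,V)$ has a noncollider. Choose one on each. By (F2), the chosen vertices separate the pair. So the tests of order at most two find a separating set for every nonadjacent pair, and (F4) applies.

(ii) In the first round, perform all tests of order at most three, and let $\mathcal H$ be the graph of the remaining pairs. By Lemma 2.1(b), a vertex without parents has the same neighbors in $\mathcal H$ as in the MAG.

Let $U,V$ be nonadjacent in the MAG, and put $\mathbf A=\operatorname{ant}(U,V)$. By (F2) and (F3), they are separated by the set $\mathbf Z$ of vertices other than $U$ that are reached from $U$ by collider paths in $\mathcal M_{\mathbf A}$. A vertex of $\mathbf A\setminus\{U,V\}$ that has an arrowhead also has a child, so it has at most two arrowheads. Collider paths from $U$ therefore do not branch after their first edge. Thus $\mathbf Z\cup\{U\}$ is the union of at most three collider paths $\langle U,W_1,\ldots,W_n\rangle$.

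For $2\le i\le n-2$, the vertex $W_i$ has two spouses and one child. It has no other edge, and these are its three neighbors in $\mathcal H$. Now let $3\le i\le n-3$. The vertices $W_{i-1}$ and $W_{i+1}$ are nonadjacent, because an edge between them would have to be directed out of both. Both have empty $\operatorname{bd}$, so they are marginally independent. In contrast, $W_{i-1}$ and the child of $W_i$ are marginally dependent. So the first round determines $W_{i+1}$ from $W_{i-1}$ and $W_i$.

Each path is therefore determined by $n$ and by $W_1,W_2,W_3,W_{n-1},W_n$, as far as these exist. This gives $O(p^6)$ candidate paths. In the second round, test every edge of $\mathcal H$ given every union of at most three candidates, with the endpoints of the edge removed. This finds a separating set for every nonadjacent pair, and (F4) applies.

(iii) Let $m=\lfloor(p-3)/7\rfloor$. Define $\mathcal M_0$ by the edges
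$$X\leftrightarrow A_1\leftrightarrow\cdots\leftrightarrow A_m\leftrightarrow C\leftrightarrow B_m\leftrightarrow\cdots\leftrightarrow B_1\leftrightarrow Y,$$
$$A_i\to E_i\to Q_i,\qquad B_i\to F_i\to P_i,\qquad E_i\leftrightarrow F_i\qquad(1\le i\le m),$$
$$Q_1\to\cdots\to Q_m\to Y,\qquad P_1\to\cdots\to P_m\to X,\qquad C\to D_1\to\cdots\to D_m,$$
and add isolated vertices to reach $p$. Let $\mathcal M_1$ have the additional edge $X\leftrightarrow Y$. Both graphs are ancestral and have maximum degree three.

To check maximality, consider an inducing path with nonadjacent ends. By (F1), it has at least two interior vertices, and the interior vertex next to each end is a proper ancestor of the other end. So both ends have parents. If the interior is $\{E_i,F_i\}$, then the ends are $A_i,B_i$, which have no parents. Otherwise the interior lies on the first displayed path and avoids the childless vertices $X,Y$. The ends must then be $X$ and $Y$, and the interior contains $C$, which is an ancestor of neither. Both graphs are thus MAGs.

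Suppose that a path in $\mathcal M_1$ is $m$-connecting given $\mathbf Z$ and uses the edge $X\leftrightarrow Y$. If $\mathbf Z$ contains some $D_i$, replace this edge by the first displayed path. If $A_i,B_i\notin\mathbf Z$ for some $i$, replace it by
$$X\leftrightarrow A_1\leftrightarrow\cdots\leftrightarrow A_i\to E_i\leftrightarrow F_i\leftarrow B_i\leftrightarrow\cdots\leftrightarrow B_1\leftrightarrow Y .$$
In both cases, all new colliders are ancestors of $X$, $Y$ or $\mathbf Z$, and we obtain a walk in $\mathcal M_0$ as in (F2)(iii). Since $\mathcal M_0$ is a subgraph of $\mathcal M_1$, a test can distinguish the two graphs only if $|\mathbf Z|\ge m$ and $\mathbf Z$ avoids all $D_i$.

Choose one of the two graphs uniformly, and label its vertices uniformly at random. A fixed set of size at least $m$ avoids all $D_i$ with probability at most $(1-m/p)^m\le e^{-m^2/p}$. A one-round algorithm with $N$ tests therefore identifies which graph was chosen with probability at most $\frac12+\frac12Ne^{-m^2/p}$. The two PAGs have different numbers of edges, so success probability $2/3$ requires $N\ge\frac13e^{m^2/p}=2^{\Omega(p)}$. ∎
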